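\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\tilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Adaptive experiments halve the guaranteed simulation error\\
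of slow resonant systems, up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how much the guaranteed simulation error of an identified linear model improves when the input is chosen during the experiment. The system is scalar, starts at rest, and has order at most $n$, at most $r$ resonances, and decay time at most $T$. The input is bounded and the measurement disturbance has a known bound $\bar d$. Fix $n$, $r$, an integer $1\le k\le r$ and $\alpha\in(k+1,k+2)$, and let $T\to\infty$. With $T^\alpha$ samples, the best guaranteed error is $(2r/k+O(1))\bar d$ for an input fixed in advance and $(r/k+O(1))\bar d$ for an adaptive input, where $O(1)$ is bounded by an absolute constant. The adaptive bound holds for all horizons and is attained by a stable one-step-ahead model of order at most $n$. To guarantee an error sufficiently close to $\bar d$, adaptive experiments need $T^{r+1}$ samples up to logarithmic factors, while fixed ones need at least a constant times $T^{2r+1}$.
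\end{abstract}

\section{Problem formulation}
We study a single-input, single-output, strictly proper linear time invariant system in discrete time, with real impulse response $g$. Its output $z$ and the measurement $y$ are
\begin{equation}\label{eq:sys}
z(t)=(g*u)(t)=\sum_{s=1}^{t}g(s)u(t-s),\qquad y(t)=z(t)+d(t),\qquad t\ge1 .
\end{equation}

\begin{assumption}[Signals]\label{as:sig}
The system starts at rest, $|u(t)|\le1$, and $|d(t)|\le\bar d$ for a known $\bar d>0$. The disturbance is otherwise arbitrary and may depend on the input.
\end{assumption}

Fix a number $K\ge0$, and call a pole $\lambda$ \emph{resonant} if $|\im\lambda|>K(1-|\lambda|)$.

\begin{assumption}[Model class]\label{as:class}
For known $n$, $1\le r\le n/2$ and $0<\rho<1$, the system belongs to $\G=\G(n,r,\rho)$. This is the set of systems of order at most $n$ whose poles satisfy $|\lambda|\le\rho$ and include at most $r$ conjugate pairs of resonant poles, counted with multiplicity.
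\end{assumption}

For $K=0$ and $r=\lfloor n/2\rfloor$, only the order and the decay rate are restricted. No bound on the gain and no separation of the poles are assumed. The \emph{decay time} is $T\doteq1/(1-\rho)$. We write $\Ot(X)$ for a quantity bounded by $C(\log 3T)^CX$, where $C$ may depend on $n$, $r$, $K$ and the required accuracy, but not on $\rho$, the system or the data.

The largest simulation error of a linear model $\hat g$, over all horizons and all inputs bounded by one, is $\|g-\hat g\|_1$. Every $\hat g\in\G$ is the impulse response of a stable one-step-ahead ARX model of order at most $n$. More generally, a \emph{simulator} is any rule that predicts the response to a new input from the identification data. Its error is defined by the same supremum.

An \emph{experiment} of length $N$ applies $u(0),\dots,u(N-1)$ and records $y(1),\dots,y(N)$. It is \emph{fixed} if $u$ is chosen beforehand. It is \emph{adaptive} if $u(t)$ is a deterministic function of $y(1),\dots,y(t)$, which includes any feedback law. An error bound is \emph{guaranteed} if it holds for every system and disturbance allowed by Assumptions \ref{as:sig}--\ref{as:class}. We denote by $\gamma_{\rm fix}(N)$ and $\gamma_{\rm ad}(N)$ the infima of the factors $\gamma$ such that some experiment of the given kind and some simulator guarantee the error $\gamma\bar d$.

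\begin{problem}\label{pr}
Under Assumptions \ref{as:sig}--\ref{as:class}, and for large $T$:
\begin{itemize}
\item[a)] find $\gamma_{\rm ad}(N)$ and compare it with $\gamma_{\rm fix}(N)$;
\item[b)] design an experiment that achieves this accuracy with a one-step-ahead model in $\G$.
\end{itemize}
\end{problem}

\section{Simulation accuracy achievable with finite data}
\subsection{Preliminary results}
The Set Membership methods of Lauricella and Fagiano \cite{LF18,LF20}, which build on \cite{TFFS}, maximize the discrepancy between feasible predictors over the recorded regressors and multiply it by a factor $\gamma>1$. The result bounds the simulation error if $\gamma$ is large enough for the data at hand, and this is assumed \cite[Assumption 4]{LF18}. Problem \ref{pr} asks what it costs to obtain such a guarantee. For a fixed input and free-run simulation, the smallest factor valid for all pairs of models is
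\[
\sup_{g\ne h\in\G}\ \frac{\|g-h\|_1}{\max_{t\le N}|((g-h)*u)(t)|},
\]
and $\gamma_{\rm fix}(N)$ is the infimum of this ratio over $u$.

The limits of worst-case identification with unlimited data were studied in \cite{TDT}. For finite impulse responses, the length needed for a given $\gamma$ is exponential in the number of coefficients \cite{DTT,PT}. For rational models with poles in a fixed region, it is exponential in the order \cite{HPW}. These works are the closest to ours. We instead fix the order, let the poles approach the unit circle, and allow adaptation.

If the model class is convex and symmetric, adaptation cannot improve the guaranteed error. This follows from a classical argument \cite{TWW}: the input that an adaptive experiment generates when $y\equiv0$ performs at least as well when used as a fixed input. The class $\G$ is not convex, so the argument does not apply. Recent work on experiment design treats online identification without noise \cite{CWR}, universal inputs for Set Membership identification \cite{SWC}, and the duration needed for robust stabilization \cite{PD}. Finite-sample Set Membership rates such as those of \cite{Li} require random disturbances. To our knowledge, none of these results determines the benefit of adaptation in Problem \ref{pr}.

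\subsection{New results on adaptive experiments}
\begin{theorem}\label{th:up}
Let Assumptions \ref{as:sig}--\ref{as:class} hold. There is an absolute constant $C_\star$ such that, for every integer $1\le k\le r$ and every $\gamma>1$:
\begin{enumerate}
\item[1)] an adaptive experiment of length $\Ot(T^{k+1})$ returns a model $\hat g\in\G$ with
\begin{equation}\label{eq:main}
\|g-\hat g\|_1\le\Big(\frac rk+C_\star\Big)\bar d ;
\end{equation}
\item[2)] an adaptive experiment of length $\Ot(T^{r+1})$ yields a simulator with error at most $\gamma\bar d$;
\item[3)] a fixed experiment of length $\Ot(T^{k+1})$ yields a simulator with error at most $(2r/k+C_\star)\bar d$.
\end{enumerate}
\end{theorem}
\begin{proof}See the appendix.\end{proof}

Claim 1) is the main result. Claim 3) serves as a baseline and as the initialization of our method. The next theorem shows that the leading terms cannot be improved.

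\begin{theorem}\label{th:low}
Let Assumptions \ref{as:sig}--\ref{as:class} hold and let $\gamma>0$. There is $c=c(r,\gamma)>0$ such that any experiment that guarantees the error $\gamma\bar d$, with any simulator, has length
\[
N\ge c\,T^{1+\lceil r/\gamma\rceil}\quad\text{if it is adaptive},\qquad
N\ge c\,T^{1+\lceil 2r/\gamma\rceil}\quad\text{if it is fixed}.
\]
\end{theorem}
\begin{proof}See the appendix.\end{proof}

\begin{corollary}\label{cor}
Fix $n,r,K$ and an integer $1\le k\le r$, and let $\rho\to1$.
\begin{enumerate}
\item[1)] If $N=\lfloor T^\alpha\rfloor$ with $k+1<\alpha<k+2$, then
\[
\frac rk-o(1)\le\gamma_{\rm ad}(N)\le\frac rk+C_\star,\qquad
\frac{2r}k-o(1)\le\gamma_{\rm fix}(N)\le\frac{2r}k+C_\star .
\]
\item[2)] If $r/k+C_\star\le\gamma<r/(k-1)$, where $r/0=\infty$, the shortest adaptive experiment that guarantees $\gamma\bar d$ has length $T^{k+1+o(1)}$. A fixed one needs at least $cT^{2k}$ samples.
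\item[3)] If $1<\gamma<2r/(2r-1)$, the shortest adaptive experiment that guarantees $\gamma\bar d$ has length $T^{r+1+o(1)}$. A fixed one needs at least $cT^{2r+1}$ samples.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:up} and \ref{th:low}. For 1), note that $\gamma<m/k$ implies $\lceil m/\gamma\rceil\ge k+1$, and take $m=r$ and $m=2r$.
\end{proof}

\begin{remark}[Predictors started from measurements]
Let $\hat\tau$ be the bound in \eqref{eq:main}. Suppose that the ARX model $\hat g$ is iterated from measured outputs, as in \cite{LF18}, and let $\hat\theta_{p,y}$ be the coefficients of those outputs in the $p$-step predictor. The measurements differ from $\hat g*u$ by at most $\hat\tau+\bar d$. Hence $|z(t+p)-\hat z(t+p)|\le\hat\tau+\|\hat\theta_{p,y}\|_1(\hat\tau+\bar d)$ for every $p$, with no tuning factor.
\end{remark}

\begin{remark}[Scope]
The constant $C_\star$ given by our proof is large, so claim 1) of Corollary \ref{cor} separates the two kinds of experiment only for large $r/k$. Claim 3) separates them already for $r=1$. The constants in $\Ot$ come from a compactness argument and are not explicit. We bound the experiment length and make no claim on computing time.
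\end{remark}

\section{Adaptive identification of one-step-ahead models}
From now on we scale the output so that $\bar d=1$. A \emph{probe} is a sequence $v$ with values in $[-1,1]$, and $\langle v,g\rangle\doteq\sum_{t\ge1}v(t)g(t)$.

Applying a probe in reverse order measures $\langle v,g\rangle$ in $O(T)$ samples. Since about $T$ frequencies can be resolved, there is time to try every $k$-tuple of frequencies. Two candidate systems have $2r$ resonances between them, and a fixed experiment may excite only $k$ of these at once. Our experiment excites $k$ resonances of \emph{each} candidate, on complementary parts of one probe, so that any measured value refutes one of the two. It cannot try all such pairs. It therefore chooses each probe to refute a fraction of about $T^{-k}$ of the candidates under consideration.

\subsection{Probes tuned to two sets of frequencies}
The following inequality shows that sharing the probe between two sets of frequencies costs only an additive constant. Let $\mathbb H$ be a torus with its Haar probability measure, and let $\chi_1,\dots,\chi_r$ be arbitrary characters of $\mathbb H$. For $S\subset\{1,\dots,r\}$, let $\Pi_S$ denote averaging over translations by the identity component of $\bigcap_{i\in S}\ker\chi_i$.

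\begin{lemma}\label{lm:torus}
There is an absolute constant $C_0\ge1$ with the following property. Let $G=a_0+\sum_{i=1}^r\re(a_i\chi_i)$ with $a_0$ real, and let $S,S'$ be independent sets, each obtained from $k\ge1$ independent uniform draws from $\{1,\dots,r\}$. Then
\[
\|G\|_1\le\Big(\frac r{2k}+C_0\Big)\,\E\max\big(\|\Pi_SG\|_1,\|\Pi_{S'}G\|_1\big).
\]
\end{lemma}

The characters may satisfy any integer relations, as harmonics and combination tones do. Set $\Gamma\doteq r/k+2C_0+1$.

\begin{lemma}\label{lm:pair}
For each $h\in\G$ there are a set $\M$ of $\Ot(1)$ sequences with values in $[0,1]$, called masks, and a set $\W$ of $\Ot(T^k)$ probes, such that every $g\in\G$ admits $m\in\M$ and $v,v'\in\W$ with
\[
\langle mv+(1-m)v',\,g-h\rangle\ge\frac2\Gamma\,\|g-h\|_1 .
\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lm:torus} and \ref{lm:pair}]See the appendix.\end{proof}

\subsection{Cores of the feasible set}
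The next result finds, in any finite set of candidates, a large family that a single probe cannot distinguish from one model in $\G$. The idea is that of the sunflower lemma \cite{ER}.

\begin{lemma}\label{lm:core}
Fix $\eps,R>0$. For $g_0\in\G$ let $\G_0\doteq\{g\in\G:\|g-g_0\|_1\le R\}$.
\begin{enumerate}
\item[1)] There is $\bar p=O(T)$ such that $\sum_{t>\bar p}|g(t)-h(t)|\le\eps\|g-h\|_1$ for all $g,h\in\G$.
\item[2)] $\G_0$ contains an $\eps$-net in $\ell_1$ with $\Ot(T^r)$ elements.
\item[3)] For every $\eta\in(0,1)$ and every finite nonempty $\mathcal B\subset\G_0$, there are $\F\subset\mathcal B$ with $|\mathcal B|/|\F|=\Ot(\eta^{-r})$, and $h\in\G$, such that for every probe $v$
\begin{equation}\label{eq:core}
\big|\{g\in\F:|\langle v,g-h\rangle|>\eps\}\big|\le\eta|\F| .
\end{equation}
\end{enumerate}
\end{lemma}

We call $h$ the \emph{core} of the family $\F$. In the rest of this section $\eps\doteq1/(4\Gamma)$ and $\eta\doteq1/(16\bar M)$, where $\bar M=\Ot(1)$ bounds $|\M|$ for all $h$.

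\begin{lemma}\label{lm:split}
Suppose that \eqref{eq:core} holds and that $\|g-h\|_1>\Gamma+1$ for all $g\in\F$. Then there are a probe $w$ and sets $\F_1,\F_2\subset\F$ with $|\F|/|\F_j|=\Ot(T^k)$, such that $\langle w,g_1-g_2\rangle>2+4\eps$ for all $g_1\in\F_1$ and $g_2\in\F_2$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lm:core} and \ref{lm:split}]See the appendix.\end{proof}

\subsection{Identification procedure}
The method keeps a finite set $\mathcal A$ of candidates and splits it repeatedly, as in active learning \cite{Das}.

\begin{procedure}[Initialization and tests]\label{p:init}\leavevmode
\begin{enumerate}
\item[1)] Run the fixed experiment of Theorem \ref{th:up}, claim 3), with $k=1$. Choose any $g_0\in\G$ consistent with the data, and set $R=2(2r+C_\star)$. The system then lies in $\G_0$.
\item[2)] Let $\mathcal A\subset\G_0$ be the $\eps$-net of Lemma \ref{lm:core}. Choose $\bar p=O(T)$ such that $\sum_{t>\bar p}|g(t)-g_0(t)|\le\eps/2$ on $\G_0$.
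\item[3)] To \emph{test} a probe $w$, apply $w(\bar p),\dots,w(1)$ as the next inputs. At the following instant $t$, compute $\tilde y=y(t)-(g_0*u)(t)+\langle w,g_0\rangle$. Discard every $g'\in\mathcal A$ with $|\tilde y-\langle w,g'\rangle|>1+2\eps$.
\end{enumerate}
\end{procedure}

\begin{procedure}[Identification of $\hat g$]\label{p:main}\leavevmode
\begin{enumerate}
\item[1)] Extract a family $\F$ with core $h$ from $\mathcal A$.
\item[2)] Let $\mathcal B=\{g'\in\mathcal A:\|g'-h\|_1>\Gamma+4\}$. If $\mathcal B$ is empty, return $\hat g=h$.
\item[3)] Extract a family $\F'$ with core $h'$ from $\mathcal B$. If $\|h-h'\|_1>3$, test $\sign(h-h')$. Otherwise, test the probe that Lemma \ref{lm:split} gives for $\F'$ and $h'$.
\item[4)] If at least half of $\F$ has been discarded, go to 1). Otherwise go to 2).
\end{enumerate}
\end{procedure}

It matters that the output is a core. An arbitrary feasible model is only known to be within twice the radius of the feasible set from the system, and this factor would cancel the gain from adaptation.

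\section{Conclusions}
For slowly decaying systems with at most $r$ resonances, adaptive experiments of length $\Ot(T^{k+1})$ guarantee a simulation error of $(r/k+O(1))\bar d$ with a model of order at most $n$. The leading term is optimal among all deterministic feedback experiments, and it is half of what fixed inputs allow. Near the disturbance level, the optimal adaptive length is $T^{r+1}$ up to logarithms. We do not know whether $C_\star$ can be replaced by an arbitrarily small constant, which would give the exact adaptive exponent for intermediate accuracies. The case of an unknown $\bar d$ also remains open.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lm:torus}}
We use Burkholder's inequality \cite{Bur}: a real martingale with increments $\Delta_1,\dots,\Delta_k$, started at zero, satisfies
\begin{equation}\label{eq:bur}
\lambda\Pr\Big(\sum_j\Delta_j^2>\lambda^2\Big)\le3\Big\|\sum_j\Delta_j\Big\|_1,\qquad\lambda>0 .
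\end{equation}

\emph{Notation.} Put $q=k/r$, and let $\mu$ be the expectation in the statement. Absorb trivial characters into $a_0$, and merge terms whose characters are equal or conjugate. Let $E\subset\{1,\dots,r\}$ index the remaining terms. We ignore draws outside $E$, which can only decrease $\mu$. Set $G^0=G-a_0$. Then $|a_0|\le\|\Pi_SG\|_1$, and so $\|\Pi_SG^0\|_1\le2\|\Pi_SG\|_1$. In particular $|a_0|\le\mu$, and it suffices to bound $\|G^0\|_1$.

Identify characters with vectors in the dual lattice. A \emph{flat} is a set $F\subset E$ that contains every index whose vector lies in the real span of $F$. The contraction $\Pi_S$ keeps $a_0$ and the terms in the flat spanned by $S$, and deletes the others. The indices outside a flat $F$ split into \emph{classes} of vectors that are proportional modulo the span of $F$. Adding one class to $F$ gives a flat. The classes modulo $\emptyset$ are called \emph{basic}, and every class is a union of basic classes.

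For $X\subset E$ define
\[
G_X=\sum_{i\in X}\re(a_i\chi_i),\qquad s_i=\int\chi_i\sign G^0,\qquad f(X)=\int G_X\sign G^0=\sum_{i\in X}\re(a_is_i).
\]
Then $f(E)=\|G^0\|_1$, and $\sum_i|s_i|^2\le1/2$ by Bessel's inequality. A class $X$ is \emph{positive} if $f(X)>0$.

\emph{Step 1: a chain of flats.} Let $i_1,\dots,i_k$ be the draws that form $S$, and put $F_0=\emptyset$. If $i_{j+1}$ lies in a positive class modulo $F_j$, add that class to obtain $F_{j+1}$. Otherwise put $F_{j+1}=F_j$. Then
\begin{equation}\label{eq:chain}
0\le f(F_j)\le f(F_k)\le\|G_{F_k}\|_1\le\|\Pi_SG^0\|_1 .
\end{equation}
The conditional mean of $f(F_{j+1})-f(F_j)$ is at least $(f(E)-f(F_j))/r$. Summing over $j$ gives $\|G^0\|_1\le2(1+1/q)\mu$. This proves the lemma for $q\ge q_0$, for any absolute $q_0>0$. We now assume $q<q_0$. We shall choose absolute integers $L\ge1$ and $J\ge64$, and then $q_0\le\min(1/L,1/(8J))$.

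\emph{Step 2: the leading terms.} Let $E_1$ be the union of the basic classes that contain an index with $|s_i|>1/8$. There are at most $32$ such classes. Form $U'$ by taking the index of each singleton among them, and two indices of each of the others. Let $U''$ consist of the $J$ indices in $E\setminus E_1$ with largest $|a_i|$, or of all of them if there are fewer. Put
\[
U=U'\cup U'',\quad E_0=E\setminus(E_1\cup U''),\quad \theta=\max_{i\in E_0}|a_i|,\quad b_i=\|\Pi_{\{i\}}G\|_1,\quad b=\sum_{i\in U}b_i,
\]
with $\theta=0$ if $E_0$ is empty. Thus $|U|\le2J$ and $\sum_{U''}|a_i|\ge J\theta$.

If $X$ is the basic class of $i$, then $b_i=\|a_0+G_X\|_1$. Hence $b_i\ge|a_i|/2$ and $b_i\ge\|G_X\|_1/2$. If $X$ is a singleton, $G_X$ is symmetrically distributed, so $b_i\ge\|G_X\|_1$. Therefore every union $V$ of basic classes satisfies
\begin{equation}\label{eq:lead}
f(V\setminus E_0)\le\sum_{U'}b_i+\frac18\sum_{U''}|a_i|\le b-\frac38J\theta .
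\end{equation}

Let $M$ be the mean of $\|\Pi_SG^0\|_1$ conditional on no draw falling in $U$. For $i\in U$, the event that one of the $2k$ draws equals $i$ and all the others avoid $U$ has probability at least $2q(1-4Jq)$. The event that all draws avoid $U$ has probability at least $1-4Jq$. These events are disjoint, so $\mu\ge(1-4Jq)(2qb+M/2)$. It is thus enough to prove
\begin{equation}\label{eq:goal}
\|G^0\|_1\le b+\frac M{4q},
\end{equation}
since this gives $\|G^0\|_1\le(1/(2q)+4J)\mu$.

\emph{Step 3: the other terms.} From now on the draws are uniform on the $r'=r-|U|$ indices outside $U$. Divide the positive classes modulo $F_j$ into three kinds. A class is \emph{exceptional} if more than half of its indices are in $U$. Otherwise it is \emph{large} if it has more than $L$ indices, and \emph{small} if not. Let $\ell_j$ be the sum of $f$ over the large classes. Let $V_j$ be the set of indices of $E_0$ in small classes, and put $\sigma_j^2=\sum_{i\in V_j}|a_i|^2$.

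The exceptional classes contain at most $2J$ indices of $E_0$, and each of these contributes at most $\theta/8$ to $f$. Also $f(V_j)\le\sigma_j$ by the Cauchy--Schwarz inequality. Applying \eqref{eq:lead} to the union of the exceptional and small classes, we obtain
\begin{equation}\label{eq:beta}
\beta\doteq\|G^0\|_1-b+\frac{J\theta}8\le f(F_j)+\ell_j+\sigma_j,\qquad0\le j<k .
\end{equation}
Each large class is drawn with probability at least $L/(2r)$. By \eqref{eq:chain}, $\E\sum_j\ell_j\le2rM/L$ and $\E f(F_k)\le M$.

Suppose that $\beta>30M/(Lq)$. By Markov's inequality, $f(F_k)\ge\beta/3$ has probability at most $1/10$. Likewise, the probability that $\ell_j\ge\beta/3$ for at least $k/2$ values of $j$ is at most $2/5$. By \eqref{eq:beta}, with probability at least $1/2$ we have $\sigma_j\ge\beta/3$ for at least $k/2$ values of $j$. Define
\[
Z=\sum_{j=0}^{k-1}\min\Big(1,\frac{\beta^2}{9\sigma_j^2}\Big)|a_{i_{j+1}}|^2\,\mathbf 1[i_{j+1}\in V_j],\qquad Y=\frac{k\beta^2}{9r'}\ge\frac{q\beta^2}9 .
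\]
The $j$-th summand is at most $\theta^2$, and its conditional mean is $\min(\sigma_j^2,\beta^2/9)/r'\le Y/k$. Hence $Y/4\le\E Z\le Y$ and $\E Z^2\le\theta^2Y+2Y^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\sqrt Z\ge\frac{(\E Z)^{3/2}}{(\E Z^2)^{1/2}}\ge\frac Y{8\sqrt{\theta^2+2Y}} .
\end{equation}

Now fix the draws. The functions $G_{F_j}=\Pi_{F_j}G^0$ form a martingale on $\mathbb H$. Let $W=\sum G_X^2$, summed over the small classes that were added to the chain, and let $\bar W=\int W$. Then $\bar W\ge Z/2$. Since $\|G_X\|_\infty^2\le2L\|G_X\|_2^2$ for these classes, $W\le2L\bar W$ everywhere. So, if $\bar W>0$, the set where $W>\bar W/2$ has measure at least $1/(4L)$. By \eqref{eq:bur} and \eqref{eq:chain}, $\sqrt Z\le24L\|\Pi_SG^0\|_1$.

With \eqref{eq:holder}, this yields $Y\le192LM\sqrt{\theta^2+2Y}$. Therefore $\sqrt Y$ is at most an absolute constant times $LM+\sqrt{LM\theta}$. We have $\beta\le3\sqrt{Y/q}$ and $\sqrt{LM\theta/q}\le M/(Lq)+L^2\theta$. Thus, for an absolute $C_1\ge30$,
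\[
\beta\le C_1\Big(\frac M{Lq}+\frac{LM}{\sqrt q}+L^2\theta\Big).
\]
This also holds when $\beta\le30M/(Lq)$. Choose $L\ge8C_1$, then $J\ge8C_1L^2$, and then $q_0$ so that in addition $8C_1L\sqrt{q_0}\le1$. We obtain $\beta\le M/(4q)+J\theta/8$, which is \eqref{eq:goal}.\qed

\subsection*{A decomposition by time scales}
The following lemma is an elementary profile decomposition, in the spirit of \cite{Ger}. For $h\in\G$, let $\Omega(h)$ be the list formed by $0$, $\pi$ and the arguments of the nonzero poles of $h$. All frequencies of poles are taken in $[-\pi,\pi]$. Write
\[
[\phi,\tau,\omega](t)\doteq\tau^{-1}\re\big(\phi(t/\tau)\ee^{\ii\omega t}\big).
\]

\begin{lemma}\label{lm:prof}
Let $g^\nu,h^\nu\in\G(n,r,\rho_\nu)$ satisfy $\|g^\nu-h^\nu\|_1\le1$. Along a subsequence,
\[
g^\nu-h^\nu=e^\nu_\star+\sum_Je^\nu_J,\qquad e_\star^\nu\to e_\star\ \text{in }\ell_1,\qquad\|e_J^\nu-[\phi_J,\tau_J^\nu,\omega_J^\nu]\|_1\to0 ,
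\]
with at most $2n$ indices $J$ and the following properties.
\begin{enumerate}
\item[a)] Each $\phi_J$ is a decaying exponential polynomial independent of $\nu$.
\item[b)] The scales $\tau_J^\nu\le T_\nu$ are powers of two and tend to infinity. Any two are equal or have a ratio tending to $0$ or $\infty$.
\item[c)] At most $r$ terms are designated as \emph{free}. Subtracting any set of free terms from $g^\nu$ leaves a system in $\G(n,r,\rho_\nu)$. The other terms have $\omega_J^\nu\in\Omega(h^\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit $\nu$. List the poles $\lambda_i$ of both systems with multiplicity, and put $\delta_i=1-|\lambda_i|$. Pass to a subsequence on which the orders and the action of conjugation on the list are constant. We may also assume that $\lambda_i$, $\delta_i/\delta_j$, $|\lambda_i-\lambda_j|/\delta_i$ and $|\im\lambda_i|/\delta_i$ converge, possibly to infinity. The poles with $\delta_i\not\to0$ contribute the component $e_\star^\nu$ of the partial fraction expansion. Group the other poles into clusters by the equivalence relation $|\lambda_i-\lambda_j|=O(\min(\delta_i,\delta_j))$. Give all clusters with comparable $\delta_i$ a common power of two $\tau\le T$ comparable to $1/\delta_i$.

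If $|\im\lambda_i|=O(\delta_i)$ in a cluster, take its frequency $\omega$ to be $0$ or $\pi$, according to the limit of its poles. Otherwise take the argument of one of its poles, choosing a pole of $h$ if there is one. If there is none, call the cluster free. In every case its poles are $\ee^{\ii\omega+\zeta_i/\tau}$, where along a subsequence the $\zeta_i$ converge in the open left half-plane. Its component is therefore $\tau^{-1}\phi^\nu(t/\tau)\ee^{\ii\omega t}$, where $\prod_i(d/dx-\zeta_i)\phi^\nu=0$.

The coefficients of these differential equations, and of the recurrence for $e^\nu_\star$, converge to those of stable equations. If the initial data converge, it follows that $|\phi^\nu(x)-\phi(x)|\le o(1)\ee^{-cx}$ for some $c>0$, and that $e_\star^\nu$ converges in $\ell_1$. It remains to show that the initial data are bounded.

If they are not, divide by their largest modulus and pass to a subsequence. The sum of the components then tends to zero in $\ell_1$, while the limits $e_\star$ and $\phi$ are not all zero. The cluster components tend to zero pointwise, so $e_\star=0$. Take a cluster with $\phi\ne0$, and a smooth $\psi$ with compact support in $(0,\infty)$ and $\int\psi\phi\ne0$. Pair the sum with $\psi(t/\tau)\ee^{-\ii\omega t}$. Components at other scales have vanishing mass on its support. Another cluster at the same scale, with frequency $\tilde\omega$, has $\tau|\ee^{\ii\omega}-\ee^{\ii\tilde\omega}|\to\infty$, so its contribution vanishes by summation by parts. The pairing thus tends to $\int\psi\phi\neq0$, a contradiction.

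Free clusters consist of resonant poles of $g$ only, and they come in at most $r$ conjugate pairs. Merge each pair into one real term. Subtracting this term removes its poles from $g$. Take real parts of the other components.
\end{proof}

A \emph{packet of level $H$} is a sequence $[\phi,\tau,\omega]$, where $\tau\in[1,T]$ is a power of two and $\phi:[0,\infty)\to\mathbb C$ is $H$-Lipschitz and vanishes on $[H,\infty)$. These envelopes $\phi$ form a compact set in the supremum norm. We shall use the following fact:
\begin{itemize}
\item[(P)] Changing $\phi$ by at most $\delta$ and $\omega$ by at most $\delta/\tau$ changes the packet by $O_H(\delta/\tau)$ in $\ell_\infty$ and by $O_H(\delta)$ in $\ell_1$.
\end{itemize}
A real sequence with finite support is a packet of some level, with $\tau=1$ and $\omega=0$.

\subsection*{Proof of Lemma \ref{lm:pair}}
A \emph{waveform of level $H$ tuned to a list} of frequencies is a sum of at most $H$ sequences $\tau[\phi,\tau,\omega]$. Here each packet has level $H$, and each $\omega$ is a linear combination of the listed frequencies with rational coefficients whose numerators and denominators are at most $H$ in modulus.

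We claim that there is $H$, independent of $\rho$, such that all $g,h\in\G$ admit waveforms $m,v,v'$ of level $H$ with $0\le m\le1$, $|v|,|v'|\le1$ and
\begin{equation}\label{eq:wave}
\langle mv+(1-m)v',g-h\rangle\ge\frac{2}{\Gamma-1/2}\|g-h\|_1 ,
\end{equation}
where $m$ is tuned to $\Omega(h)$, and each of $v,v'$ is tuned to $\Omega(h)$ and $k$ further frequencies in $[-\pi,\pi]$.

The claim implies the lemma. There are $O(\log3T)$ scales, and each further frequency can be placed on a grid of $O(T)$ points. By (P), for any fixed $\delta>0$ the admissible masks and probes contain $\delta$-nets in $\ell_\infty$ of sizes $\Ot(1)$ and $\Ot(T^k)$. Passing to these nets changes the left side of \eqref{eq:wave} by at most $3\delta\|g-h\|_1$.

Suppose that the claim fails. Choose counterexamples $g^\nu,h^\nu$ for $H=\nu$, with $\|g^\nu-h^\nu\|_1=1$, and apply Lemma \ref{lm:prof}. We shall construct waveforms of bounded level that satisfy \eqref{eq:wave}. Let $\omega\in\mathbb R^D$ list first the free frequencies, padded with zeros to $r$ entries, and then the entries of $\Omega(h^\nu)$, which we call known. We pass to subsequences without further mention.

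\emph{The limit at one scale $\tau$.} We may assume that $\tau\operatorname{dist}(a\cdot\omega,2\pi\mathbb Z)$ converges in $[0,\infty]$ for every $a\in\mathbb Z^D$. The vectors with a finite limit form a subgroup $\Lambda$. Solving a fixed linear system for a basis of $\Lambda$ gives $\omega'=\omega+O(1/\tau)$ with $a\cdot\omega'\in2\pi\mathbb Z$ for all $a\in\Lambda$. Thus $\omega'$ lies in the compact group $\mathbb K=\Lambda^\perp\subset(\mathbb R/2\pi\mathbb Z)^D$. We may assume that $\tau(\omega-\omega')$ converges, and absorb the resulting modulations into the envelopes. Up to $o(1)$ in $\ell_1$, the terms at this scale then sum to $\tau^{-1}G(t/\tau,t\omega')$, where
\[
G(x,\vartheta)=\sum_{i=1}^D\re\big(\phi_i(x)\ee^{\ii\vartheta_i}\big)
\]
does not depend on $\nu$. For every continuous $\Phi$ on $[0,\infty)\times\mathbb K$ that decays exponentially in $x$,
\begin{equation}\label{eq:equi}
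\frac1\tau\sum_{t\ge1}\Phi(t/\tau,t\omega')\longrightarrow\int_0^\infty\!\!\int_{\mathbb K}\Phi\,d\vartheta\,dx .
\end{equation}
By approximation, it is enough to check this for $\Phi=\psi(x)\ee^{\ii a\cdot\vartheta}$ with $\psi$ smooth and compactly supported. For $a\in\Lambda$ the left side is a Riemann sum. For $a\notin\Lambda$ it tends to zero by summation by parts, and the character is nontrivial on $\mathbb K$.

For $S\subset\{1,\dots,r\}$, let $\mathbb K_S$ be the subgroup of $\mathbb K$ on which the known coordinates and those in $S$ vanish. Let $\mathbb H_S$ be its identity component, let $\Pi_S$ be the average over $\mathbb H_S$, and put $\mathbb H=\mathbb H_\emptyset$. For each $x$, the restriction of $G$ to a coset of $\mathbb H$ has the form required in Lemma \ref{lm:torus}, and $\Pi_S$ agrees there with the operator of that lemma.

\emph{Choice of frequencies.} Apply Lemma \ref{lm:torus} on every coset, integrate over the cosets and over $x$, and sum over the scales. By averaging, there is one pair $S,S'$, common to all scales and with at most $k$ elements each, such that
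\begin{equation}\label{eq:avg}
\sum_{\rm scales}\iint\max\big(\Pi_\emptyset|\Pi_SG|,\Pi_\emptyset|\Pi_{S'}G|\big)\ge\frac2{\Gamma-1}\sum_{\rm scales}\iint|G| .
\end{equation}
At each scale, let $\Psi_0$ be the indicator that the first entry attains the maximum. Let $\Psi_1=\sign\Pi_SG$ and $\Psi_2=\sign\Pi_{S'}G$. These functions are invariant under $\mathbb H$, $\mathbb H_S$ and $\mathbb H_{S'}$, respectively. The left side of \eqref{eq:avg} equals $\sum\iint(\Psi_0\Psi_1+(1-\Psi_0)\Psi_2)G$.

Cut off in $x$ and convolve with positive kernels. With an arbitrarily small loss, this replaces each $\Psi_j$ by a finite sum $\sum_a\psi_a(x)\ee^{\ii a\cdot\vartheta}$, with $\psi_a$ smooth and compactly supported in $(0,\infty)$. The bounds and the invariance are preserved.

\emph{Return to sequences.} Define $m,v,v'$ by summing $\Psi_j(t/\tau,t\omega')$ over the scales, for $j=0,1,2$. On a fixed initial interval that carries almost all the mass of $e_\star$, set $m=0$ and $v=v'=\sign e_\star$. For large $\nu$ the pieces have disjoint supports, so $0\le m\le1$ and $|v|,|v'|\le1$. By \eqref{eq:equi}, $1\le\|e_\star\|_1+\sum\iint|G|$. Pairings between different scales vanish in the limit. Hence, by \eqref{eq:equi} and \eqref{eq:avg}, the limit of the left side of \eqref{eq:wave} is at least $2/(\Gamma-1)$ minus an arbitrarily small loss. So \eqref{eq:wave} holds for large $\nu$.

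It remains to bound the level. Let $a$ occur in $\Psi_1$, so that its character is trivial on $\mathbb H_S$, and let $Q=|\mathbb K_S/\mathbb H_S|$. Then $Qa$ annihilates $\mathbb K_S$. By duality, $Qa\in\Lambda+b$ for an integer vector $b$ supported on $S$ and the known coordinates. It follows that
\[
a\cdot\omega'=\frac{b\cdot\omega+2j\pi}Q+O(1/\tau)
\]
with a bounded integer $j$. The last term can be absorbed into $\psi_a$ with a bounded Lipschitz constant, and $\pi\in\Omega(h^\nu)$. Thus $v$ is a waveform of bounded level, tuned as required. The same argument applies to $v'$ and $m$. This contradicts the choice of $g^\nu,h^\nu$.\qed

\subsection*{Proof of Lemma \ref{lm:core}}
For all $\eps',R>0$ there is $H$, independent of $\rho$ and $g_0$, such that each $g\in\G_0$ can be written as $g=g_0+e_0+e_1+\dots+e_r$, where:
\begin{itemize}
\item $e_0$ is within $\eps'$ in $\ell_1$ of a sum of at most $2n+1$ packets of level $H$ with frequencies in $\Omega(g_0)$;
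\item for $i\ge1$, $e_i$ is within $\eps'$ of one packet $[\phi_i,\tau_i,\omega_i]$ of level $H$;
\item $g-\sum_{i\in I}e_i\in\G$ for every $I\subset\{1,\dots,r\}$.
\end{itemize}
Otherwise, apply Lemma \ref{lm:prof} to counterexamples for $H=\nu$, divided by $R$. Take the free terms as $e_1,\dots,e_r$, padded with zeros. Truncating $e_\star$ and the $\phi_J$ gives packets of bounded level, a contradiction. By compactness and (P), we may also require the envelopes to lie in a finite set independent of $\rho$.

\emph{Claim 1).} Packets vanish for $t\ge HT$. Apply the decomposition with $R=1$ and $\eps'=\eps/(r+1)$, after scaling $g$ and $h$.

\emph{Claim 2).} Round $\omega_1,\dots,\omega_r$ to a sufficiently fine grid of $O(T)$ points. For small $\eps'$, this leaves $\Ot(T^r)$ approximants, and each $g\in\G_0$ is within $\eps/2$ of one of them. For each approximant that is used, choose one such $g$.

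\emph{Claim 3).} Take $\eps'=\eps/(3r+2)$. The approximant of $e_0$ and the pairs $(\phi_i,\tau_i)$ have $\Ot(1)$ possible values. Restrict $\mathcal B$ to the most frequent value. By (P), choose $\delta>0$ so that moving $\omega_i$ within an arc of length $\delta/\tau_i$ changes its packet by at most $\eps'$ in $\ell_1$. Call such an arc short.

Let $\eta'>0$. While there are an unmarked index $i$ and a short arc that contains $\omega_i$ for at least a fraction $\eta'$ of the current set, restrict to those systems and mark $i$. After at most $r$ steps we obtain $\F$ with $|\mathcal B|/|\F|=\Ot(\eta'^{-r})$. Choose any $g^*\in\F$, and let $h\in\G$ be $g^*$ minus its terms $e_i$ with unmarked $i\ge1$. For every $g\in\F$, the difference between $g-h$ and the sum of the unmarked packets of $g$ has norm at most $2\eps'$, plus $3\eps'$ for each marked index, plus $\eps'$ for each unmarked one.

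Fix a probe $v$ and an unmarked $i$, and put $X(\omega)=\tau_i^{-1}\sum_tv(t)\phi_i(t/\tau_i)\ee^{\ii\omega t}$. Parseval's identity gives $\int_{-\pi}^\pi|X|^2=O(1/\tau_i)$, and $|X'|=O(\tau_i)$. Around each point with $|X|>\eps'$, we have $|X|>\eps'/2$ on an arc whose length is at least a constant times $1/\tau_i$. Hence $\{|X|>\eps'\}$ is covered by $C_2$ short arcs, where $C_2\geq1$ depends only on $H$ and $\eps'$. It contains $\omega_i$ for at most a fraction $C_2\eta'$ of $\F$. Taking $\eta'=\eta/(rC_2)$ proves \eqref{eq:core}.\qed

\subsection*{Proof of Lemma \ref{lm:split}}
Apply Lemma \ref{lm:pair} to each $g\in\F$, obtaining a mask and probes $v_g,v'_g$. Keep only the systems with the most frequent mask $m$. For these,
\[
\langle mv_g,g-h\rangle+\langle(1-m)v'_g,g-h\rangle\ge\frac{2(\Gamma+1)}\Gamma=2+8\eps .
\]
Let $\xi$ be a median of the first term. Let $\F^+$ and $\F^-$ be the sets where this term is at least $\xi$ and at most $\xi$. Both have at least $|\F|/(2\bar M)$ elements.

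For $(g_1,g_2)\in\F^+\times\F^-$, consider the probe $w=mv_{g_1}-(1-m)v'_{g_2}$. Call the pair good if
\[
|\langle(1-m)v'_{g_2},g_1-h\rangle|\le\eps\quad\text{and}\quad|\langle mv_{g_1},g_2-h\rangle|\le\eps .
\]
By \eqref{eq:core}, each condition fails for at most a fraction $2\bar M\eta=1/8$ of the pairs. A good pair satisfies
\begin{equation}\label{eq:gap}
\langle w,g_1-h\rangle\ge\xi-\eps,\qquad\langle w,g_2-h\rangle\le\xi-2-7\eps .
\end{equation}

Partition $\F^+$ according to $v_g$, and $\F^-$ according to $v'_g$. Call a cell heavy if its relative size is at least $1/(8|\W|)$. Products of heavy cells contain at least $3/4$ of all pairs. In one such product, therefore, at least $2/3$ of the pairs are good. On this product $w$ is constant. Let $\F_1$ and $\F_2$ be the two projections of its good pairs. Each has at least $|\F|/(24\bar M|\W|)$ elements, and \eqref{eq:gap} gives a gap of at least $2+6\eps$.\qed

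\subsection*{Proof of Theorem \ref{th:up}}
Given a set of systems, its \emph{central simulator} predicts the midpoint of the range of their responses. Its error for any member of the set is at most half the $\ell_1$ diameter of the set.

\subsubsection*{Proof of claim 3)}
Differences of systems in $\G$ lie in $\G(2n,2r,\rho)$. Apply Lemma \ref{lm:pair} to this class with $h=0$, and put $\Gamma_2=2r/k+2C_0+1$. For each difference $e$, one of the $\Ot(T^k)$ probes $w=mv$ or $w=(1-m)v$ has $\langle w,e\rangle\ge\|e\|_1/\Gamma_2$. Concatenate the blocks $w(\bar p),\dots,w(1)$ for all these probes. At the end of a block, $e*u$ differs from $\langle w,e\rangle$ by at most $2\sum_{t>\bar p}|e(t)|$. By claim 1) of Lemma \ref{lm:core}, a suitable $\bar p=O(T)$ gives
\[
\|e\|_1\le(\Gamma_2+1)\max_{t\le N}|(e*u)(t)| .
\]
The set of systems consistent with the data thus has diameter at most $2(\Gamma_2+1)$. Its central simulator proves the claim with $C_\star\doteq2C_0+6$. The diameter bound also justifies step 1) of Procedure \ref{p:init}.

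\subsubsection*{Proof of claim 2)}
Run steps 1) and 2) of Procedure \ref{p:init}, using $\Ot(T^2)$ samples. In any test, whatever the earlier inputs,
\[
|\tilde y-\langle w,g\rangle|\le1+2\sum_{t>\bar p}|g(t)-g_0(t)|\le1+\eps .
\]
Hence a net point $g^\circ$ within $\eps$ of the true system is never discarded. Moreover, if $\langle w,g_1-g_2\rangle>2+4\eps$, the test discards $g_1$ or $g_2$.

While two candidates have $\|g_1-g_2\|_1>2+4\eps$, test $\sign(g_1-g_2)$. This stops after at most $\Ot(T^r)$ tests. The central simulator of the survivors has error at most $1+3\eps$. This argument is valid for any $\eps>0$, and we take $\eps=(\gamma-1)/3$.

\subsubsection*{Proof of claim 1)}
Run Procedures \ref{p:init} and \ref{p:main} with $\eps=1/(4\Gamma)<1/6$. On termination, $g^\circ$ is within $\Gamma+4$ of $\hat g\in\G$. Thus $\|g-\hat g\|_1\le\Gamma+5=r/k+C_\star$. It remains to count the tests in step 3) of Procedure \ref{p:main}.

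Suppose that $\|h-h'\|_1>3$. Then $\tilde y$ differs by more than $3/2$ from $\langle w,h\rangle$ or from $\langle w,h'\rangle$. Since $3/2-\eps>1+2\eps$, \eqref{eq:core} shows that after the test at least half of $\F$ or at least half of $\F'$ has been discarded.

Suppose instead that $\|h-h'\|_1\le3$. Then all members of $\F'$ are farther than $\Gamma+1$ from $h'$, so Lemma \ref{lm:split} applies. The test discards all of $\F_1$ or all of $\F_2$.

Call the period between two visits to step 1) a phase. We have $1/\eta=\Ot(1)$ and $\log|\mathcal A|=O(\log3T)$. Within a phase $h$ is fixed, so $\mathcal B$ can only shrink. Each test that does not end the phase removes at least a fraction $1/\Ot(T^k)$ of $\mathcal B$. A phase therefore has $\Ot(T^k)$ tests. Each completed phase removes at least a fraction $1/\Ot(1)$ of $\mathcal A$, which is never empty, so there are $\Ot(1)$ phases. Each test takes $O(T)$ samples.\qed

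\subsection*{Proof of Theorem \ref{th:low}}
Let $m\ge1$ be an integer and $j=\lceil m/\gamma\rceil$. We first show that, for every input of length $N\le cT^{j+1}$, there is a sum $e$ of $m$ damped sinusoids, with poles in $|\lambda|\le\rho$, such that
\begin{equation}\label{eq:hidden}
\|e\|_1>\gamma\max_{t\le N}|(e*u)(t)| .
\end{equation}
We may assume that $T$ is large, by reducing $c$. Fix a small $\delta>0$ and put
\[
\tau_i=\delta^{2(i-1)}T,\qquad\rho_i=1-1/\tau_i,\qquad e_i(t)=\tau_i^{-1}\rho_i^{t-1}\cos\omega_it,\qquad e=\sum_{i=1}^me_i,
\]
with independent frequencies uniform on $[-\pi,\pi]$. For almost every frequency, $\|e_i\|_1\to2/\pi$ as $T\to\infty$. With probability at least $3/4$, all these norms are thus within $\delta$ of $2/\pi$. The intervals $[\delta\tau_i,\tau_i/\delta)$ are disjoint, and $e_i$ has mass at most $2\delta$ outside its own interval. On this event, $\|e\|_1\ge m(2/\pi-5\delta)$.

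We have $e_i*u=\re X_i$, where $X_i(t)=\tau_i^{-1}\sum_{s=1}^t\rho_i^{s-1}\ee^{\ii\omega_is}u(t-s)$. Put $\tau=\tau_m$. Then
\[
\E|X_i(t)|^2\le1/\tau,\qquad|X_i(t+1)|\le|X_i(t)|+1/\tau .
\]
Consider the instants up to $N$ that are multiples of $\lceil\delta\tau\rceil$. By independence, the probability that $j$ of the $|X_i|$ exceed $\delta$ at one such instant is at most $(1+N/(\delta\tau))2^m(\delta^2\tau)^{-j}$. This is less than $1/2$ for small $c$ and large $T$. Some choice of frequencies therefore satisfies both the lower bound on $\|e\|_1$ and
\[
\max_{t\le N}|(e*u)(t)|\le(j-1)(2/\pi+\delta)+2m\delta .
\]
Since $\gamma(j-1)<m$, this gives \eqref{eq:hidden} for small $\delta$.

For an adaptive experiment, let $u$ be the input that it generates when $y\equiv0$, and take $m=r$. Scale $e$ so that $|e*u|\le1$ up to time $N$ and $\|e\|_1>\gamma$. Both $e$ and $-e$ lie in $\G$ and can produce $y\equiv0$. Any simulator has error larger than $\gamma$ on one of them.

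For a fixed experiment, take $m=2r$. Scale $e$ so that $|e*u|\le2$ up to time $N$ and $\|e\|_1>2\gamma$. Write $e=g_1-g_2$, where each of $g_1,g_2\in\G$ contains $r$ of the sinusoids. Both systems can produce $y=(g_1+g_2)*u/2$, and the same conclusion follows.\qed

\end{document}
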